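# Differentially Private Link Prediction with a Dependency Level Polynomial in the Number of Hops

Claude

*Autonomous unpublished manuscript*

Abstract—**The noise needed to train a subgraph-based graph neural network (GNN) under link differential privacy is governed by the dependency level, that is, by how much of the training data one link can change. For $k$-hop path subgraphs and degree bound $\theta$, the DPLP framework of Ran et al. bounds this level by $O(\theta^{\lceil k/2\rceil+1})$. This paper removes both the degree bound and the exponential growth. We sample $r$ paths per target and replace degree projection by a congestion projection, which lowers the weights of at most an $\eta$ fraction of the links. On all $n$-node graphs, the resulting level in squared Hellinger distance is $O(rk^2\log n/\eta)$, and we prove that this distance suffices for end-to-end privacy. Without reweighting any link, we obtain $O(\theta^{\lceil k/2\rceil})$ for the original path subgraphs and $O(r\theta^{\lfloor k/2\rfloor})$ for sampled ones. A lower bound shows that the trade-off between the level and the number of reweighted links is optimal up to factors polynomial in $k$, $r$ and $\log n$.**

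Index Terms—**Differential privacy, Link prediction, Graph neural networks, Sensitivity analysis**

## I. INTRODUCTION

Link prediction asks which pairs of nodes in a graph are likely to be connected. It underlies recommendation in social, commercial and scientific networks. Subgraph-based GNNs solve it by classifying a small subgraph around each target pair [2]. Since the training links are often sensitive, the model should satisfy differential privacy (DP).

The obstacle is that one link appears in many subgraphs. Ran et al. [1] address it with the DPLP framework. They project the graph to maximum degree $\theta$, sample negative targets at rate $\lambda$, and keep only the paths of length at most $k$ between the two nodes of a target. For $k\ge3$, their Theorem 1 bounds the number of subgraphs containing one link by

$$M_{g_p}=\theta^h\min\{(1+\lambda)\theta,\theta^h\}+2(1+\lambda)\sum_{i=1}^h\theta^i,\qquad h=\lceil k/2\rceil. \tag{1}$$

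Their Theorem 2 calibrates the noise to this number. For $\theta=60$, $k=3$ and $\lambda=1$, it already exceeds $400{,}000$. The following example shows two separate causes of high dependency.

**Example 1.** *In a clique with $k=3$, the path subgraph of each link contains every other link. If each target keeps one random path instead, a link is used at most three times in expectation. Now let $k=2$, and let the graph consist of a link $(s,q)$ and many common neighbors of $s$ and $q$. Sampling does not help, because the only path of every other link passes through $(s,q)$. Degree projection discards all but at most $2\theta$ links, although a single link causes the problem.*

This suggests sampling paths and lowering the weights of overused links. The difficulty is that deleting a link reroutes its targets. This changes the weights of other links, which reroutes further targets. We bound the whole cascade in relative entropy. We then show that sampling hides the many small changes, and only a few large changes remain for gradient noise to hide. Our contributions, for constant $\lambda$, are the following.

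- We show that the leading term of (1) can be deleted, and we find the exact worst case for positive targets (Theorem 1). Path sampling lowers the exponent further, to $\lfloor k/2\rfloor$ (Theorem 2).
- Our main result is an extraction scheme with dependency level $O(rk^2\log n/\eta)$ on all graphs. It reweights at most an $\eta$ fraction of the links (Theorem 3).
- We prove a nearly matching lower bound for every budget of reweighted links (Theorem 4).
- We prove link DP for the entire pipeline, with gradient noise calibrated to only $O(\log(1/\delta))$ subgraphs (Theorem 5). We also give utility guarantees (Theorems 6 and 7).

Section II discusses earlier work, and Section III sets up the problem. Sections IV and V treat the two projections. Section VI analyzes privacy, utility and running time, and Section VII concludes. The Appendix contains the proofs.

## II. RELATED WORK

The closest work is DPLP [1], which carries the dependency analysis of Daigavane et al. [3] from nodes to links. We know of no later improvement of (1). Other private link predictors avoid subgraph dependency by changing the model. They train encoders of node attributes [4], [5], or post-process noisy node representations [6].

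A second line of work bounds contributions when each example belongs to several users. Ganesh et al. [7] treat the ownership structure as fixed. Aden-Ali et al. [8] and Bobocea and Smith [9] protect this structure when each example has two owners. The idea of a projection that is stable only in distribution, followed by a black-box private learner, appears in [8]. These methods do not cover our setting. Here an example involves many links, and deleting one of them replaces the example by another.

Several of our tools are known. Capacity-constrained programs have been used for private graph statistics [10], including with a strongly convex objective that stabilizes the solution [11]. Gibbs distributions on paths with link capacities are studied as randomized shortest paths [12]. Inequality (7) below is Csiszár's Pythagorean inequality [13], and our lower bound uses a greedy high-girth construction in the style of Erdős and Sachs [14]. Our contribution is the dependency bounds and the reduction from Hellinger stability to link DP.

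## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

Let $G=(V,E)$ be a simple undirected graph. The $n\ge2$ nodes and their features are public. The graph is *$\theta$-bounded* if its degrees are at most $\theta$. Throughout, $k,\theta\ge2$.

A *target* is a pair $f$ of distinct nodes. Let $\mathcal P_f(G)$ be the set of simple paths that join the nodes of $f$ and have between $2$ and $k$ links. There are at most $n^k$ such paths, and none contains $f$. Their union is the *$k$-hop path subgraph* of [1]. For $\beta\in(0,1]$, the truncated Katz score is $K_f=\sum_{P\in\mathcal P_f(G)}\beta^{|P|}$.

Negative sampling is described by a public number $p\in(0,1]$. A target has weight $\omega_f=1$ if $f\in E$ and $\omega_f=p$ otherwise. We write $N=\sum_f\omega_f$. On $\theta$-bounded graphs, the rate $\lambda$ corresponds to $pn\le\lambda\theta$. On general graphs, it corresponds to $N\le(1+\lambda)|E|$.

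### B. Link-level Differential Privacy

Graphs are *neighbors*, written $G\sim G'$, if they differ in one link.

**Definition 1 (Link DP).** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-link DP if $\Pr[\mathcal M(G)\in O]\le\exp(\varepsilon)\Pr[\mathcal M(G')\in O]+\delta$ for all $G\sim G'$ and all events $O$.*

A learner is *$(\varepsilon,\delta)$-private for groups of size $\kappa$* if the same inequality holds for all training multisets that differ by at most $\kappa$ insertions and deletions. We write $\mathrm{Ren}_\alpha$ for Rényi divergence. If $\mathrm{Ren}_\alpha(P\|Q)\le a$, then $P$ and $Q$ satisfy the inequality with $\varepsilon=a+\ln(1/\delta)/(\alpha-1)$ [15].

### C. Extraction Schemes

An *example* $z$ consists of a target, its label and its extracted paths. An *extraction scheme* assigns to each graph a finite measure $\nu_G$ on examples. In our schemes, $\nu_G(z)$ is the weight of the target times the probability that it yields $z$.

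The *training set at rate $\gamma$* contains $\mathrm{Poisson}(\gamma\nu_G(z))$ copies of each $z$, independently. If $\nu_G$ has total mass $N$, this is the same as making $\mathrm{Poisson}(\gamma N)$ independent draws from $\nu_G/N$.

**Definition 2 (Dependency Levels).** *The $\ell_1$ level and the Hellinger level of a scheme are*

$$M=\max_{G\sim G'}\sum_z|\nu_G(z)-\nu_{G'}(z)|,\qquad H=\max_{G\sim G'}\sum_z\Big(\sqrt{\nu_G(z)}-\sqrt{\nu_{G'}(z)}\Big)^2.$$

Always $H\le M$. For measures with values in $\{0,1\}$, both levels count the examples inserted or deleted when one link changes. Both therefore extend the count used in [1].

### D. Problem Formulation

We seek a scheme with a small dependency level that preserves the path information of almost all links. Its privacy analysis must follow a changed link through projection and negative sampling as well as extraction.

## IV. DPLP WITH DEGREE PROJECTION

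In this section we use the projection of Blocki et al. [16]. Fix a public order on pairs, and keep a link if it is among the first $\theta$ links at both endpoints. Labels and weights then refer to the projected graph.

An inserted link displaces at most one link at each endpoint. Hence the projections of neighboring graphs are connected by at most three single-link changes. If the deletions are made first, all intermediate graphs are $\theta$-bounded.

### A. Full Path Subgraph

**Theorem 1.** *Let $G$ be $\theta$-bounded. Give links weight $1$, and give non-links nonnegative weights that sum to at most $\lambda\theta$ at each node. The targets whose $k$-hop path subgraph contains a given link have total weight at most*

$$U_k=\big((1+\lambda)\theta-1\big)\sum_{j=0}^{k-1}(\theta-1)^{\lfloor j/2\rfloor}\le2(1+\lambda)\theta^{\lceil k/2\rceil}.$$

*For $\lambda=0$, the value $U_k$ is attained for every $k$ and $\theta$. If $pn\le\lambda\theta$, degree projection followed by path subgraph extraction has $M\le6(U_k+1)$.*

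*Proof.* See Appendix A. □

### B. Sampled Path Subgraph

Fix $r$ *slots* with public intensities $\tau_1,\dots,\tau_r\in(0,n^k]$. Set $w_i(P)=\tau_i\beta^{|P|}$ for a path $P$. We also allow a null path $\varnothing$, which has no links and has weight $w_i(\varnothing)=1$.

**Definition 3 (Routing and Load).** *A routing $\pi$ consists of a distribution $\pi_{f,i}$ on $\mathcal P_f(G)\cup\{\varnothing\}$ for each target $f$ and slot $i$. The load of a link $e$ is*

$$L_e(\pi)=\frac1r\sum_{f,i}\omega_f\Pr_{P\sim\pi_{f,i}}[e\in P].$$

*The free routing $\pi^0$ is given by $\pi^0_{f,i}(P)\propto w_i(P)$.*

A target yields one independent draw from each of its slots. The GNN runs on the union of these paths and may use any features computed from the list of draws.

**Theorem 2.** *Let $G$ be $\theta$-bounded, $\beta\theta\le1$ and $pn\le\lambda\theta$. If $k$ is odd, assume $n\ge\theta^{\lceil k/2\rceil}$. Then every link satisfies*

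$$L_e(\pi^0)\le3(2+\lambda)\theta^{\lfloor k/2\rfloor}.$$

*Consequently, degree projection followed by the free routing has $M\le18r(2+\lambda)\theta^{\lfloor k/2\rfloor}+6$.*

*Proof.* See Appendix B. □

**Remark.** *For $k=3$ and constant $r$, the level falls from order $\theta^3$ in (1) to order $\theta$. The Katz analysis of [1] also needs $\beta\theta<1$. If the condition on $n$ fails and $1+\lambda\le\theta$, then (1) already exceeds the total weight of all targets.*

## V. DPLP WITH CONGESTION PROJECTION

### A. Congestion Projection

We now drop the degree bound and limit the loads directly. For a distribution $\mu$ on paths and a routing $\pi$, let

$$\phi_i(\mu)=\sum_P\mu(P)\ln\frac{w_i(P)}{\mu(P)},\qquad \Phi_G(\pi)=\sum_{f,i}\omega_f\,\phi_i(\pi_{f,i}).$$

**Definition 4 (Congestion Projection).** *Given a capacity $D>0$, call a routing feasible if $L_e(\pi)\le D$ for all $e\in E$. The congestion projection of $G$ is the feasible routing that maximizes $\Phi_G$.*

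The all-null routing is feasible and $\Phi_G$ is strictly concave, so the maximizer exists and is unique. Up to a constant, $-\Phi_G(\pi)$ equals $\sum_{f,i}\omega_f\mathrm{KL}(\pi_{f,i}\|\pi^0_{f,i})$. The projection is thus the feasible routing closest to the free one.

---

**Algorithm 1:** TRAIN-WITH-CONGESTION-PROJECTION

**Data:** Graph $G$; capacity $D$; rate $\gamma$; learner $\mathcal A$.

**Result:** A trained model.

1. Compute the congestion projection $\pi$ of $G$.
2. Draw $\mathrm{Poisson}(\gamma\omega_f)$ copies of each target $f$.
3. For each copy, draw $P_i\sim\pi_{f,i}$ for $i=1,\dots,r$, and add $(f,\mathbf 1[f\in E],P_1,\dots,P_r)$ to $\mathcal S$.
4. **Return** $\mathcal A(\mathcal S)$.

---

### B. Sensitivity Analysis

**Theorem 3 (Main Theorem).** *The congestion projection $\pi$ has the following properties on all $n$-node graphs.*

1. *Its Hellinger level satisfies $H\le r(D+2)(2k+3)\ln n$.*
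2. *There are link weights $x_e\in(0,1]$ such that $\pi_{f,i}(P)\propto w_i(P)\prod_{e\in P}x_e$ for all $f$ and $i$. At most $kN/D$ links have $x_e<1$.*
3. *If $L_e(\pi^0)\le D$ for all $e$, then $\pi=\pi^0$ and no link is reweighted.*

*In particular, for $\eta\in(0,1)$ the capacity $D=k(1+\lambda)/\eta$ gives*

$$H=O\!\left(\frac{(1+\lambda)\,r\,k^2\log n}{\eta}\right), \tag{2}$$

*and reweights at most $\eta|E|$ links of any graph with $N\le(1+\lambda)|E|$.*

*Proof.* See Appendix C. □

The scheme therefore performs free path sampling in a single weighted graph, which agrees with $G$ on all but an $\eta$ fraction of the links. Every link remains a positive target. Degree projection has no such guarantee, as Example 1 shows.

### C. Optimality

Consider any scheme whose extracted paths use only links of the input graph. Call it *$B$-faithful* on $G$ if there is a set $S$ of at most $B$ links with the following property. Whenever a link $f\notin S$ has a path in $\mathcal P_f(G)$ that avoids $S$, the examples with target $f$ that contain a path of $\mathcal P_f(G)$ have mass at least $1/2$.

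This only asks the scheme to notice that a short path exists. Our scheme meets it, with $S$ the set of reweighted links, if $\beta\ge1/n$ and some slot has $\tau_i=n^k$.

**Theorem 4.** *Let $\theta\ge k^2$ and $n\ge m\ge(k+1)(B+1)$. A scheme that is $B$-faithful on all $\theta$-bounded graphs with at most $m$ links has*

$$M\ge H\ge\frac12\min\left\{\frac{(\theta-1)^{\lfloor k/2\rfloor}}{2k^2},\ \left\lfloor\frac{m}{(k+1)(B+1)}\right\rfloor\right\}.$$

*Proof.* See Appendix D. □

**Remark.** *Assume also the hypotheses of Theorem 2 and $p\binom n2\le\lambda m$. Take $D=\min\{3(2+\lambda)\theta^{\lfloor k/2\rfloor},\,2k(1+\lambda)m/(B+1)\}$. By Theorems 2 and 3, at most $B$ links of these graphs are reweighted. For constant $\lambda$, the optimal Hellinger level is therefore*

$$\min\{\theta^{\lfloor k/2\rfloor},\ m/(B+1)\}$$

*up to factors polynomial in $k$, $r$ and $\log n$. So the exponent $\lfloor k/2\rfloor$ is optimal without reweighting, and the factor $1/\eta$ in (2) is necessary.*

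## VI. THEORETIC ANALYSES

### A. Privacy Analysis

**Theorem 5.** *Let $\varepsilon_0\in(0,1]$ and $\delta_0\in(0,1/2]$. Let $\mathcal A$ be $(\varepsilon_1,\delta_1)$-private for groups of size $\kappa$, and run it on the training set at rate $\gamma$.*

*(a) If the $\ell_1$ level is at most $M$ and $\kappa\ge2\gamma M+\ln(1/\delta_0)$, the output is $(\varepsilon_1,\delta_0+\delta_1)$-link DP.*

*(b) If the Hellinger level is at most $H$ and*

$$\kappa\ge\ln(1/\delta_0),\qquad\gamma\le\frac{\varepsilon_0}{12\alpha H},\qquad\text{where }\alpha=1+\frac{2\ln(1/\delta_0)}{\varepsilon_0},$$

*the output is $(\varepsilon_0+\varepsilon_1,\,2\delta_0+\delta_1)$-link DP.*

*Proof.* See Appendix E. □

The learner may be DP-SGD [17] on any GNN architecture. With clipping norm $C$, noise scale $\sigma$ and $T$ Poisson-sampled batches, its Rényi divergence of order $\alpha'$ for groups of size $\kappa$ is at most $\alpha'T\kappa^2C^2/(2\sigma^2)$ [15]. Group accountants that exploit batch sampling [3], [18] can reduce the noise further.

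The quantity to compare with [1] is the fraction of the training set that the noise must hide. There it is $M_{g_p}/N$. For Algorithm 1 at the largest permitted rate, it is

$$\frac{\kappa}{\gamma N}=O\!\left(\frac{(1+\lambda)\,r\,k^2\log n\,\log^2(1/\delta_0)}{\eta\,\varepsilon_0^2\,N}\right).$$

This gain is asymptotic. For small $k$ and $\theta$, Theorems 1 and 2 combined with part (a) give better constants and a better dependence on the privacy parameters.

### B. Utility Analysis

Path subgraphs are justified in [1] by their ability to express the Katz score. Sampled paths retain this ability. Let $K_f^x=\sum_{P\in\mathcal P_f(G)}\beta^{|P|}\prod_{e\in P}x_e$ be the score in the projected graph. It equals $K_f$ when the paths of $f$ avoid the reweighted links.

**Theorem 6.** *Let $\xi,\zeta\in(0,1)$ and $J=\{j\in\mathbb Z:|j|\le k\log_2n\}$. Use each intensity $2^j$, $j\in J$, in $\lceil200\xi^{-2}\ln(2|J|/\zeta)\rceil$ slots. Then an example with target $f$ determines a number $\hat K_f$ such that, with probability at least $1-\zeta$,*

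$$\exp(-\xi)K^x_f-n^{-k}\le\hat K_f\le\exp(\xi)K_f^x.$$

*Proof.* See Appendix F. □

Thus $r=\tilde O(k\log n)$ slots give constant relative accuracy, and (2) remains polynomial in $k$ and $\log n$. The next result covers convex training, such as a linear readout on a fixed GNN encoder.

**Theorem 7.** *Let the loss be convex and $C$-Lipschitz on a compact convex set of radius $R$ in $\mathbb R^d$. Let $\varepsilon\le1$ and $\delta\le1/2$, let $b$ be a public positive integer, and let $\bar H$ be the bound in Theorem 3(1). There are a learner and a rate $\gamma=\Theta(\varepsilon^2/(\bar H\log(1/\delta)))$ for which Algorithm 1 is $(\varepsilon,\delta)$-link DP. Whenever $\gamma N\ge2b$, its expected excess risk under $\nu_G/N$ is*

$$O\!\left(CR\left(\frac1{\sqrt b}+\frac{\log(1/\delta)\sqrt{d\log(b/\delta)}}{\varepsilon b}\right)\right).$$

*Proof.* See Appendix G. □

The number of targets needed for a given excess risk is therefore polynomial in $k$ and independent of the degrees. Both theorems refer to the projected graph. Reweighting a few bottleneck links may change the scores of many targets, as in Example 1.

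### C. Time Complexity Analysis

Definition 4 is a convex program with $|E|$ capacity constraints and at most $r(n^2+\sum_f|\mathcal P_f(G)|)$ variables. It can be solved to any fixed accuracy in time polynomial in this size, which is polynomial in $n$ for fixed $k$. As in [1], the cost of listing paths grows exponentially with $k$.

Privacy does not require an exact optimum. Suppose a deterministic solver returns a feasible routing whose value is within $1$ of the optimum. By (7), its measure is within squared Hellinger distance $1$ of the exact one. By the triangle inequality, its Hellinger level is at most $(\sqrt H+2)^2$.

## VII. CONCLUSION

Private training on $k$-hop paths does not need a dependency level exponential in $k$. Without reweighting, the optimal exponent of $\theta$ is $\lfloor k/2\rfloor$. Reweighting a small fraction of the links removes $\theta$ altogether. Our results are theoretical, and we have not measured prediction accuracy on benchmark graphs. Faster solvers, the exact power of $k$ in (2), and node-level privacy remain open.

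## VIII. APPENDIX

### A. Proof of Theorem 1

Fix $e=(s,q)$. A path of a target through $e$ consists of $e$, an *arm* of length $a$ from $s$, and an arm of length $a'$ from $q$, with $a+a'\le k-1$. Hence $a\le\lfloor(k-1)/2\rfloor$ or $a'\le\lfloor(k-2)/2\rfloor$. Charge the target to an arm that satisfies its inequality.

Each side has at most $(\theta-1)^a$ arms of length $a$. So at most $\sum_{j=0}^{k-1}(\theta-1)^{\lfloor j/2\rfloor}$ arms are charged. A target charged to an arm contains its endpoint $u$. The target differs from the path's link at $u$, which is the last link of the arm, or $e$ if the arm is empty. Each arm therefore receives weight at most $\theta-1+\lambda\theta$. This proves the bound $U_k$. The simplified bound follows from

$$\sum_{a=0}^{j}(\theta-1)^a\le\theta^j. \tag{3}$$

For tightness, root two complete $(\theta-1)$-ary trees of depth $\lfloor k/2\rfloor$ at $s$ and $q$. If $k$ is even, identify their leaves in pairs. If $k$ is odd, join the two leaf sets by a $(\theta-1)$-regular bipartite graph. After adding $e$, the graph is $\theta$-bounded. It has exactly $U_k$ other links, with $\lambda=0$, and each lies on a $(k+1)$-cycle through $e$.

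Finally, deleting $e$ changes only the example of $e$ and the examples containing $e$. The $\ell_1$ change is at most $2U_k+2$. Degree projection multiplies this by at most three. □

### B. Proof of Theorem 2

Let $t=\lfloor k/2\rfloor$ and $e=(s,q)$. Call a target *near* if one of its paths through $e$ has an arm of length at most $t-1$. By (3), such arms have at most $2\theta^{t-1}$ endpoints. Near targets thus have total weight at most $2(1+\lambda)\theta^t$. For even $k$, no other target uses $e$, and the load bound follows.

Let $k=2t+1$. For each remaining target, every path through $e$ has two arms of length $t$. There are at most $\theta^{2t}$ such targets, so the non-links among them weigh at most $p\theta^{2t}\le\lambda\theta^t$. It remains to show that the links among them contribute at most $4\theta^t$.

For an ordered link $(u,v)$, define two counts of simple paths with $t+1$ links:

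- $X_{uv}$ counts those that start at $s$ and end with $u,v$.
- $Y_{uv}$ counts those that start at $q$ and end with $v,u$.

Call $(u,v)$ *active* if some simple path goes from $u$ to $s$ in $t$ steps, crosses $e$, and reaches $v$ in $t$ more steps. There are at most $X_{uv}Y_{uv}$ such paths. Since $\pi^0_{f,i}(P)\le\beta^{|P|}/K_f$, the contribution to be bounded is at most

$$\sum_{(u,v)\text{ active}}\min\{1,\ \beta^kX_{uv}Y_{uv}/K_{uv}\}. \tag{4}$$

With $c=\max\{1,k/\theta^2\}$, we claim that

$$\beta^kX_{uv}\sum_{u'\ne u}X_{u'v}\le cK_{uv}, \tag{5}$$

where $u'$ ranges over the neighbors of $v$.

Take a path counted by $X_{uv}$ and a path counted by $X_{u'v}$, and delete $v$ from both to obtain $A$ and $A'$. Walk backward from $u$ along $A$ to the first node $o$ that lies on $A'$. Then follow $A'$ to $u'$ and step to $v$. This gives a simple path $P\in\mathcal P_{uv}(G)$. Its length is $k-j-j'$, where $j$ and $j'$ are the distances from $s$ to $o$ along $A$ and $A'$.

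If $|P|=k$, then $o=s$ and $P$ determines the pair $(A,A')$. Otherwise $j,j'\ge1$. In that case there are at most $k$ choices for $o$ on $P$, and each choice determines $j$ and $j'$. There are then at most $\theta^{j-1}\theta^{j'-1}$ choices for the two prefixes from $s$ to $o$. Moreover, $\beta^k\theta^{j+j'-2}\le\beta^{|P|}/\theta^2$, because $\beta\theta\le1$. In both cases, the pairs mapped to $P$ contribute at most $c\beta^{|P|}$ to the left side of (5). This proves the claim.

Now consider the terms of (4) with $Y_{uv}\le X_{uv}$. Fix $v$, and let $u^*$ maximize $X_{uv}$ over the neighbors $u$ of $v$. The term of $u^*$ is at most $1$. By (5), the term of any other $u$ is at most

$$\frac{cX_{uv}}{\sum_{u'\ne u}X_{u'v}}\le\frac{cX_{uv}}{\sum_{u'\ne u^*}X_{u'v}}.$$

So the terms with this $v$ sum to at most $1+c\le2c$. At most $(\theta-1)^t$ nodes $v$ occur. Also $c(\theta-1)^t\le\theta^t$, since

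$$\frac{k}{\theta^2}\Big(1-\frac1\theta\Big)^t\le\frac3\theta\cdot\frac t\theta\exp(-t/\theta)<1.$$

These terms therefore sum to at most $2\theta^t$. The terms with $X_{uv}<Y_{uv}$ are symmetric. The total load is at most $(6+3\lambda)\theta^t$.

For $f\ne e$, the law of the $r$ draws in $G-e$ is their law in $G$ conditioned on avoiding $e$. The $\ell_1$ distance between the two laws is twice the probability that some draw uses $e$. Deleting $e$ thus changes $\nu_G$ by at most $2rL_e(\pi^0)+2$. Multiplying by three gives the bound on $M$. □

### C. Proof of Theorem 3

*Part 3.* The free routing maximizes $\Phi_G$ without constraints, so it is the optimum whenever it is feasible.

*Part 2.* The all-null routing satisfies every capacity constraint strictly. By Lagrangian duality, there are multipliers $y_e\ge0$ such that $\pi$ maximizes $\Phi_G-r\sum_ey_eL_e$ over all routings, and $y_e>0$ only if $L_e(\pi)=D$. Maximizing slot by slot gives

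$$\pi_{f,i}(P)=\frac{w_i(P)\exp(-\sum_{e\in P}y_e)}{Z_{f,i}}, \tag{6}$$

where $Z_{f,i}$ is a normalizing constant. Set $x_e=\exp(-y_e)$. Paths have at most $k$ links, so $\sum_eL_e(\pi)\le kN$. Hence at most $kN/D$ links have load $D$.

*Part 1.* Let $\tilde\pi$ be any feasible routing for $G$. Substituting (6) gives

$$\sum_{f,i}\omega_f\mathrm{KL}(\tilde\pi_{f,i}\|\pi_{f,i})=-\Phi_G(\tilde\pi)+r\sum_ey_eL_e(\tilde\pi)+\sum_{f,i}\omega_f\ln Z_{f,i}.$$

Subtract the same identity for $\tilde\pi=\pi$, and use $y_eL_e(\tilde\pi)\le y_eD=y_eL_e(\pi)$. This yields

$$\sum_{f,i}\omega_f\mathrm{KL}(\tilde\pi_{f,i}\|\pi_{f,i})\le\Phi_G(\pi)-\Phi_G(\tilde\pi). \tag{7}$$

Fix $e\in E$. Let $G'=G-e$, and let $\pi'$ be its congestion projection. Put $W=n^{2k+1}$. In each slot, $\sum_Pw_i(P)\le1+n^{2k}\le W$, so $\phi_i\le\ln W$ by Jensen's inequality. Also, $\phi_i$ vanishes at the point mass on $\varnothing$.

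*Step 1: the optimum of $G'$ is not much smaller.* Build $\hat\pi$ from $\pi$ by moving the mass of every path through $e$ to $\varnothing$, and by making all slots of the target $e$ null. No load increases, so $\hat\pi$ is feasible for $G'$.

Consider a slot $(f,i)$ with $f\ne e$, and let $a=a_{f,i}$ be the mass moved. Write $\pi_{f,i}=(1-a)\mu_0+a\mu_1$, where $\mu_0$ avoids $e$ and $\mu_1$ uses it. Let $\mathrm{ent}$ denote binary entropy. The supports of $\mu_0$ and $\mu_1$ are disjoint and $\phi_i$ is concave, so

$$\phi_i(\pi_{f,i})=(1-a)\phi_i(\mu_0)+a\phi_i(\mu_1)+\mathrm{ent}(a),\qquad\phi_i(\hat\pi_{f,i})\ge(1-a)\phi_i(\mu_0).$$

The inequality $\ln u\le u-1$ gives $\mathrm{ent}(a)\le a\ln(1/a)+a\le2a\ln n+n^{-2}$. The slot thus loses at most $a(\ln W+2\ln n)+n^{-2}$.

We have $\sum_{f,i}\omega_fa_{f,i}=rL_e(\pi)\le rD$ and $\sum_f\omega_f\le n^2/2$. The target $e$ loses at most $r\ln W$. Therefore

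$$\Phi_{G'}(\pi')\ge\Phi_{G'}(\hat\pi)\ge\Phi_G(\pi)-r\big[(D+1)\ln W+2D\ln n+\tfrac12\big].$$

*Step 2: close values force close routings.* Build $\tilde\pi$ from $\pi'$ by making all slots of the target $e$ null. All other targets have the same weight in $G$ and $G'$. Hence $\tilde\pi$ is feasible for $G$, and $\Phi_G(\tilde\pi)\ge\Phi_{G'}(\pi')-r\ln W$. By (7) and Step 1,

$$\sum_{f\ne e}\sum_i\omega_f\mathrm{KL}(\pi'_{f,i}\|\pi_{f,i})\le r\big[(D+2)\ln W+2D\ln n+\tfrac12\big]. \tag{8}$$

*Step 3: passing to examples.* Probability distributions satisfy $\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2\le\mathrm{KL}(P\|Q)$, and KL divergence adds over independent slots. So the targets $f\ne e$ contribute at most the right side of (8) to the Hellinger sum. The target $e$ contributes at most $1+p\le2$. Since $r/2+2\le4r\ln n$, the total is at most

$$r(D+2)(\ln W+2\ln n)=r(D+2)(2k+3)\ln n.\qquad\square$$

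### D. Proof of Theorem 4

Let $t=\lfloor k/2\rfloor$, and define $\psi$ by $\psi(\theta-1)=\lfloor(\theta-1)/(2t^2)\rfloor$. Since $\theta\ge k^2$, we have $1/(4t^2)\le\psi\le1/(2t^2)$.

Take two trees of depth $t$ with roots $s$ and $q$. Parents of leaves have $\psi(\theta-1)$ children, and all other internal nodes have $\theta-1$ children. A node at height $i\ge1$ has $\psi(\theta-1)^i$ leaves below it. Each tree has $\ell=\psi(\theta-1)^t$ leaves.

Repeatedly pair an unpaired leaf $u$ of the first tree with an unpaired leaf $v$ of the second, provided their current distance exceeds $2t+1$. If $k$ is even, identify $u$ and $v$. If $k$ is odd, join them by a link. Neither operation creates a cycle of length at most $k+1$.

We show that the process forms at least $\ell/2$ pairs. A path of length at most $2t+1$ from an unpaired $u$ to an unpaired $v$ contains $j\ge2$ leaf-to-leaf segments, which alternate between the trees. Their heights are positive and sum to at most $t$. There are $\binom tj$ such sequences of heights. So the number of unpaired leaves $v$ too close to a given $u$ is at most

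$$\sum_{j\ge2}\binom tj\psi^j(\theta-1)^t\le(t\psi)^2(\theta-1)^t\le\ell/2.$$

The process can therefore continue while fewer than $\ell/2$ pairs exist. It forms at least $\ell/2\ge(\theta-1)^t/(2k^2)$ pairs.

Add the link $e=(s,q)$. The graph is $\theta$-bounded, and each pair lies on a $(k+1)$-cycle through $e$. Let $g$ be the minimum in the theorem, rounded up, and keep only the union of $g$ of these cycles. Let $G$ consist of $B+1$ disjoint copies of this union, together with isolated nodes. The copies use at most $(B+1)(k+1)g\le m$ links, and at most as many nodes.

Some copy is disjoint from the exceptional set $S$. In that copy, consider the $g$ links that join a paired leaf to its parent in the first tree. Each has a path of length $k$, and all its paths of length at most $k$ contain that copy's link $e$. By faithfulness, examples whose paths contain $e$ have mass at least $g/2$ under $\nu_G$. They have mass zero under $\nu_{G-e}$. Hence $H\ge g/2$. □

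### E. Proof of Theorem 5

Let $\nu$ and $\nu'$ be the measures of two neighboring graphs. We prove (b) first. Note that $\alpha\ge2$. Put $c=1+1/\alpha$, and define pointwise

$$\bar\nu=\min\{\nu,c\nu'\},\qquad\bar\nu'=\min\{\nu',c\nu\}.$$

By Poisson superposition, the two training sets have the laws of $\bar{\mathcal S}+\mathcal J$ and $\bar{\mathcal S}'+\mathcal J'$. Here the four parts are independent, with intensities $\gamma\bar\nu$, $\gamma(\nu-\bar\nu)$, $\gamma\bar\nu'$ and $\gamma(\nu'-\bar\nu')$.

*Step 1: the remainders are small.* For all real $a$ and $b$,

$$(\alpha+1)(a-b)^2-(a^2-cb^2)=\alpha(a-cb)^2\ge0.$$

Hence $\nu-\bar\nu\le(\alpha+1)(\sqrt\nu-\sqrt{\nu'})^2$, and likewise for $\nu'-\bar\nu'$. At each example, at most one of the two remainders is nonzero. So $|\mathcal J|+|\mathcal J'|$ is Poisson with mean at most $\gamma(\alpha+1)H\le1/8$. It exceeds $\kappa$ with probability at most $8^{-\kappa}\le\delta_0$.

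*Step 2: the main parts are indistinguishable.* At each example, $a=\gamma\bar\nu(z)$ and $b=\gamma\bar\nu'(z)$ either both vanish or have ratio $u=a/b\in[1/c,c]$. In the latter case, direct computation and Taylor's theorem give

$$\mathrm{Ren}_\alpha\big(\mathrm{Poisson}(a)\,\|\,\mathrm{Poisson}(b)\big)=b\,\frac{u^\alpha-\alpha u+\alpha-1}{\alpha-1}\le\frac\alpha2c^{\alpha-2}\,b\,(u-1)^2.$$

Since $(u-1)^2\le4c(\sqrt u-1)^2$ and $c^{\alpha-1}<3$, this is at most $6\alpha(\sqrt a-\sqrt b)^2$. Also $|\sqrt{\bar\nu}-\sqrt{\bar\nu'}|\le|\sqrt\nu-\sqrt{\nu'}|$ pointwise. Summing over examples gives

$$\mathrm{Ren}_\alpha(\bar{\mathcal S}\,\|\,\bar{\mathcal S}')\le6\alpha\gamma H\le\varepsilon_0/2.$$

By the conversion in Section III-B, $\bar{\mathcal S}$ and $\bar{\mathcal S}'$ satisfy the $(\varepsilon_0,\delta_0)$ inequality. This inequality extends from events to expectations of $[0,1]$-valued functions.

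*Step 3: combining the two parts.* Fix an event $O$. For a multiset $S$, let $F(S)=\Pr[\mathcal A(S+\mathcal J)\in O]$ and $F'(S)=\Pr[\mathcal A(S+\mathcal J')\in O]$. Step 1 and the privacy of $\mathcal A$ give

$$F\le\min\{1,\exp(\varepsilon_1)F'\}+\delta_1+\delta_0.$$

Applying Step 2 to the minimum yields

$$\mathbb EF(\bar{\mathcal S})\le\exp(\varepsilon_0+\varepsilon_1)\,\mathbb EF'(\bar{\mathcal S}')+2\delta_0+\delta_1,$$

which proves (b).

For (a), take $c=1$, so that the main parts have the same law. The remainder count has mean at most $\gamma M$. By the exponential Markov inequality, it exceeds $\kappa$ with probability at most $\exp(2\gamma M-\kappa)\le\delta_0$. The first inequality of Step 3 completes the proof. □

### F. Proof of Theorem 6

Write $K=K_f^x\le n^k$. A slot of intensity $2^j$ is non-null with probability $a_j=2^jK/(1+2^jK)$. Let $\hat a_j$ be the observed frequency. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ we have $|\hat a_j-a_j|\le\xi/20$ for all $j\in J$. Assume this event.

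If some $\hat a_j$ lies in $[1/4,3/4]$, take the least such $j$ and set $\hat K_f=2^{-j}\hat a_j/(1-\hat a_j)$. Both $a_j$ and $\hat a_j$ lie in $[1/5,4/5]$, where $\ln(a/(1-a))$ has derivative at most $25/4$. Hence $|\ln(\hat K_f/K)|\le\xi$.

Otherwise set $\hat K_f=0$. If $K\ge n^{-k}$, then some $j\in J$ has $2^jK\in[1/2,2]$, so $a_j\in[1/3,2/3]$ and the first case applies. Thus the second case occurs only when $K<n^{-k}$. □

### G. Proof of Theorem 7

We use the following result of Bassily et al. [19]. For $\varepsilon'\le1$ and $\delta'\le b^{-2}$, there is a learner on $b$ examples that is $(\varepsilon',\delta')$-DP under replacement of one example. On i.i.d. examples, its expected excess risk is at most

$$24CR\max\Big\{b^{-1/2},\ \sqrt{d\ln(1/\delta')}/(\varepsilon'b)\Big\}.$$

In Theorem 5(b), set $\varepsilon_0=\varepsilon_1=\varepsilon/2$, $\delta_0=\delta_1=\delta/3$ and $\kappa=\lceil\ln(3/\delta)\rceil$, and use the largest permitted $\gamma$. Our learner gives each example an independent uniform key and keeps the $b$ examples with the smallest keys, padding with a fixed example if necessary. It shuffles them and runs the learner of [19] with $\varepsilon'=\varepsilon/(2\kappa)$ and $\delta'=\min\{b^{-2},\delta/(6\kappa)\}$.

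If common examples share their keys, each insertion or deletion causes at most one replacement among the kept examples. By group privacy, our learner is $(\kappa\varepsilon',\kappa\exp(\kappa\varepsilon')\delta')$-private for groups of size $\kappa$. These parameters are at most $(\varepsilon/2,\delta/3)$, so Theorem 5(b) gives $(\varepsilon,\delta)$-link DP.

If $\gamma N\ge2b$, padding occurs with probability at most $\exp(-b/4)$, and the excess risk is then at most $2CR$. Otherwise the kept examples are i.i.d. from $\nu_G/N$, and the bound of [19] applies. □
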